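# Exact linear minimization can be uncomputable when projection takes polynomial time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Woodstock showed that one projection onto a compact convex set minimizes a linear function to any prescribed accuracy, and asked whether exact linear minimization can be slower than projection. When cost is measured against the length of a rational input, there is no limit to how much slower it can be. We construct a convex body in $\mathbb R^3$ onto which rational points are projected exactly in polynomial time, although no Turing machine finds, for every rational objective, a point within a certain fixed distance of a minimizer. No planar set has this property. The construction also gives separations in unit-cost real arithmetic, for programs that always halt but need not have a uniform time bound. For succinctly described polytopes with strongly polynomial projection, the optimal vertex can have exponential length, and approximating it is, in the worst case, exactly as hard as PosSLP.

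## 1 Introduction

**Notation 1.** The Euclidean inner product is $\langle\cdot\mid\cdot\rangle$, and $r_+=\max\{r,0\}$. A *convex body* is a compact convex set with nonempty interior. For a nonempty compact convex set $C\subset\mathbb R^n$, we write $\operatorname{Proj}_C(y)$ for the point of $C$ nearest to $y$, and set $\operatorname{LMO}_C(x)=\operatorname{Argmin}_{c\in C}\langle c\mid x\rangle$ and $\mu_C=\max_{c\in C}\|c\|$. A *$\delta$-close LMO of $x$* is any point at distance less than $\delta$ from $\operatorname{LMO}_C(x)$. Lower bounds for finding such a point also apply to exact linear minimization. The *size* of a rational vector is the total number of binary digits in its numerators and denominators.

**Assumption 1.** Two models of computation are used. A *Turing machine* reads and writes rational vectors and pays for each bit operation. A *real program* is a finite program in the sense of [4], which performs $+,-,\times,/$ and sign tests on real numbers at unit cost. It may contain finitely many real constants, and it is *constant-free* if these are $0$ and $1$. In both models, projections must be returned exactly.

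Frank–Wolfe methods are attractive because linear minimization is cheaper than projection on many sets [5]. Woodstock [15, Theorem 2] gave a comparison valid for every compact convex set: for all $\lambda>0$,
$$0\le\langle \operatorname{Proj}_C(-\lambda x)\mid x\rangle-\min_{c\in C}\langle c\mid x\rangle\le \mu_C^2/\lambda. \tag{1}$$
Hu [10] extended this to inexact projections. On a polytope the error vanishes for large $\lambda$ [15, Proposition 3], a fact going back to [13]. The threshold is determined in [8], and a $\lambda$ of polynomial size suffices when the vertices have polynomial size. With $P$ and $L(0)$ denoting the worst-case operation counts of projection and exact linear minimization, Woodstock asks whether $P<L(0)$ can occur, and conjectures that $L(0)$ is $\mathcal O(P)$ in finite dimension.

These counts rest on two conventions: operations have unit cost, and one bound covers all real inputs. This note does not decide the conjecture when both conventions are kept. It shows that the conjectured comparison fails when either is dropped.

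* **Turing machines.** There is a convex body in $\mathbb R^3$ with polynomial-time projection whose $1$-close LMO is uncomputable (Corollary 1). Dimension three is the smallest possible (Proposition 4).
* **Unit cost without a uniform bound.** In $\mathbb R^3$, both tasks can be solvable on every real input, with projection taking polynomially many steps on rational inputs, while every constant-free program for linear minimization exceeds a prescribed computable bound (Corollary 2). In the plane, projection can be solvable on every real input while no real program performs exact linear minimization (Corollary 3).
* **A uniform bound without unit cost.** For succinctly described polytopes in $\mathbb R^3$ with strongly polynomial projection, the minimizer can have exponential size and be PosSLP-hard to approximate (Theorem 5). A matching upper bound holds in every dimension (Proposition 6).

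Uncomputability of optimizers is known when real data can only be accessed through approximations [3, 12]. We borrow a standard device from that setting, a perturbation that shrinks with the running time of a machine (see also [11]). The device alone does not survive exact projection, which detects any tilt of an edge, however small. The additional idea here is to place the perturbation where, by Liouville's inequality, no short rational point projects. The PosSLP barrier between approximate solutions and points near exact solutions was found for fixed points in [6], and algebraic degree was used to exclude exact algorithms in [2]. We know of no earlier separation in which projection is both exact and polynomial-time.

## 2 Separating linear minimization from projection

All of the examples are assembled from polytopes that follow the curve $t=\varphi(s)$, where $\varphi(s)=s^4/4$, inside the box
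$$B=[1,2]\times[0,4]\times[-1,1]$$
with coordinates $(s,t,z)$. The curve has slope $q$ at $s=q^{1/3}$, so a rational objective can single out an irrational location.

Let $\tau_a(s)=\varphi(a)+a^3(s-a)$ be the tangent at $a$. For an interval $I=[a,b]\subset[1,2]$ with $a<b$, let $\chi_I$ be the affine function that agrees with $\varphi$ at $a$ and $b$. The tangents $\tau_a$ and $\tau_b$ cross at a point $w_I\in(a,b)$, and $h_I=\chi_I(w_I)-\tau_a(w_I)$ is positive. For a *label* $\sigma\in\{-1,0,1\}$, define
$$
\begin{aligned}
\psi_{I,\sigma}(s,z)&=\chi_I(s)-\tfrac12h_I(1+\sigma z),\\
K(I,\sigma)&=\big\{(s,t,z)\in B\ \big|\ s\in I,\ t\ge\max\{\tau_a(s),\tau_b(s),\psi_{I,\sigma}(s,z)\}\big\},\\
K(a)&=\{a\}\times[\varphi(a),4]\times[-1,1].
\end{aligned}
$$
These polytopes have at most nine constraints, whose coefficients are rational functions of $a$ and $b$. By enumerating active sets, one can project onto them, or minimize a linear function over them, in a bounded number of arithmetic operations and sign tests.

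Let $\mathcal F$ be a finite or infinite family of such intervals, with pairwise disjoint interiors and labels $\sigma_I$. Put
$$A=[1,2]\setminus\bigcup_{I\in\mathcal F}\operatorname{int}I,\qquad C=\bigcup_{a\in A}K(a)\ \cup\ \bigcup_{I\in\mathcal F}K(I,\sigma_I). \tag{2}$$
The set $A$ contains $1$, $2$, and the endpoints of every interval in $\mathcal F$. For $y\in\mathbb R^3$, define the continuous function
$$G_y(s)=s-y_1+s^3\big(\varphi(s)-y_2\big)_+ .$$
This function will locate the projection, although it does not depend on $\mathcal F$.

**Proposition 1.** *The set $C$ in (2) is a convex body with the following properties.*

1. *If $a\in A$, then $t\ge\tau_a(s)$ on $C$, and $C\cap\{s=a\}=K(a)$. If $I\in\mathcal F$, then $C\cap\{s\in I\}=K(I,\sigma_I)$.*
2. *If $I=[a,b]\in\mathcal F$, $\sigma_I\ne0$, and $a^3<q<b^3$, then $\operatorname{LMO}_C(-q,1,0)=\{(w_I,\tau_a(w_I),\sigma_I)\}$.*
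3. *Let $a\in A$ and $p=\operatorname{Proj}_C(y)$. If $G_y(a)\ge0$, then $p_1\le a$. If $G_y(a)\le0$, then $p_1\ge a$.*

*Proof.* Let $C'$ be the compact convex set of points in $B$ that satisfy $t\ge\tau_a(s)$ for all $a\in A$ and $t\ge\psi_{I,\sigma_I}(s,z)$ for all $I\in\mathcal F$.

For $I=[a,b]\in\mathcal F$, the slope of $\chi_I$ lies between $a^3$ and $b^3$. Hence $\chi_I(s)\le\tau_a(s)$ for $s\le a$, and $\chi_I(s)\le\tau_b(s)$ for $s\ge b$. Since $\psi_{I,\sigma_I}\le\chi_I$ on $B$, the constraint $t\ge\psi_{I,\sigma_I}(s,z)$ is redundant unless $s\in\operatorname{int}I$.

Next, $\partial_a\tau_a(s)=3a^2(s-a)$, so
$$\tau_a(s)\ \text{increases strictly as } a \text{ moves towards } s. \tag{3}$$
For $s\in A$, the strongest tangent constraint is therefore $t\ge\varphi(s)$. For $s\in I\in\mathcal F$, it comes from an endpoint of $I$. This proves that $C=C'$ and establishes item 1. The interior is nonempty because $C$ contains the rectangle $K(1)$ and a point outside its plane.

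For item 2, every point of $C$ satisfies
$$t-qs\ge\max\{\tau_a(s),\tau_b(s)\}-qs\ge\tau_a(w_I)-qw_I .$$
Since $a^3-q<0<b^3-q$, equality holds throughout exactly when $s=w_I$ and $t=\tau_a(w_I)$. Such a point, with $|z|\le 1$, belongs to $C$ if and only if
$$0\ge\psi_{I,\sigma_I}(w_I,z)-\tau_a(w_I)=\tfrac12h_I(1-\sigma_Iz),$$
that is, if and only if $z=\sigma_I$.

For item 3, set
$$\Theta(s)=(s-y_1)^2+(\tau_a(s)-y_2)_+^2+(y_2-4)_+^2+(|y_3|-1)_+^2 .$$
The value $\Theta(a)$ is the squared distance from $y$ to $K(a)\subset C$. Since $\tau_a(p_1)\le p_2\le4$ and $|p_3|\le1$, we get $\Theta(p_1)\le\|p-y\|^2\le\Theta(a)$. The function $\Theta$ is strictly convex and differentiable, with $\Theta'(a)=2G_y(a)$. Thus $p_1\ne a$ implies $G_y(a)(p_1-a)<0$. ∎

The next estimate is Liouville's argument applied to $G_y$.

**Proposition 2.** *Let $y\in\mathbb Q^3$ have size $\ell$, and let $s\in[1,2]$ satisfy $G_y(s)=0$.*

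1. *If $G_y(1)\ne0$, then $s-1\ge2^{-2\ell-9}$.*
2. *If $q\in[1,2]$ is a rational number with denominator $\nu$ and is not the cube of a rational number, then $|s-q^{1/3}|\ge2^{-4\ell-18}\nu^{-7}$.*

*Proof.* Put $N=2^\ell$. There is a positive integer $d\le N$ such that $dy$ has integer entries of absolute value at most $N$. On $[1,2]$, the function $G_y$ has Lipschitz constant at most $1+12(4+N)+64\le2^7N$. The number $G_y(1)$ is an integer multiple of $1/(4d)$, which gives item 1.

Let $\alpha=q^{1/3}$. Since $\varphi(\alpha)=q\alpha/4$,
$$G_y(\alpha)=\alpha-y_1\quad\text{or}\quad G_y(\alpha)=(1+q^2/4)\alpha-y_1-qy_2. \tag{4}$$
In both cases $4\nu^2d\,G_y(\alpha)=e\alpha-f$, where $e$ and $f$ are integers with $1\le e\le8\nu^2N$ and $|f|\le12\nu^2N$. In particular, $e\alpha\le12\nu^2N$. The number $e^3q-f^3$ is a nonzero integer multiple of $1/\nu$, so
$$|e\alpha-f|=\frac{|e^3q-f^3|}{e^2\alpha^2+e\alpha f+f^2}\ge\frac1{432\,\nu^5N^2}.$$
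Hence $|G_y(\alpha)|\ge2^{-11}\nu^{-7}N^{-3}$. Dividing by the Lipschitz constant gives item 2. ∎

For $k\in\mathbb N=\{0,1,\dots\}$, define
$$q_k=1+\frac1{4k+2},\qquad\alpha_k=q_k^{1/3},\qquad x_k=(-q_k,1,0).$$
The denominator of $q_k$ is divisible by $2$ exactly once, so $\alpha_k$ is irrational. The set $Z=\{1\}\cup\{\alpha_k\mid k\in\mathbb N\}$ is a compact subset of $[1,3/2)$ in which every $\alpha_k$ is isolated. The main construction stores the result of an arbitrary computation near each $\alpha_k$.

**Theorem 3.** *Let $M$ be a Turing machine that reads $k\in\mathbb N$ in binary and either runs forever or returns $M(k)\in\{-1,1\}$. There is a convex body $C\subset B$ with the following properties.*

1. *For every $y\in\mathbb Q^3$, the point $\operatorname{Proj}_C(y)$ is rational. Both a Turing machine and a constant-free real program compute it in a number of steps polynomial in the size of $y$.*
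2. *If $M$ halts on $k$, then $\operatorname{LMO}_C(x_k)$ is a single point, whose third coordinate is $M(k)$.*
3. *If $M$ halts on every input, then the real program in item 1 computes $\operatorname{Proj}_C(y)$ for every $y\in\mathbb R^3$, and another constant-free real program computes an element of $\operatorname{LMO}_C(x)$ for every $x\in\mathbb R^3$.*

*Proof.* A *dyadic interval of depth $j$* is a closed interval obtained by halving $[1,2]$ exactly $j$ times. Call such an interval $I$ *terminal* in either of two cases:

* $I\cap Z=\varnothing$. Its label is then $0$.
* $I\cap Z=\{\alpha_k\}$ for some $k$, and $M$ halts on $k$ within $j$ steps. Its label is then $M(k)$.

Let $\mathcal F$ consist of the terminal intervals that are maximal under inclusion. Their interiors are disjoint, so (2) defines a convex body $C$.

*Item 2.* If $M$ halts on $k$, then every sufficiently deep dyadic interval containing $\alpha_k$ is terminal. Hence $\alpha_k$ lies in some $I\in\mathcal F$, whose label must be $M(k)$. Being irrational, $\alpha_k$ is interior to $I$, and Proposition 1(2) applies.

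*The algorithm.* Given $y$, proceed as follows.

* (a) If $G_y(1)\ge0$, return $\operatorname{Proj}_{K(1)}(y)$. Otherwise set $I=[1,2]$.
* (b) While $I$ is not terminal, let $c$ be its midpoint. Replace $I$ by its left half if $G_y(c)\ge0$, and by its right half otherwise.
* (c) Return $\operatorname{Proj}_{K(I,\sigma_I)}(y)$.

Any dyadic interval with $c$ in its interior contains the current interval, so it has been visited and is not terminal. Therefore $c\in A$. By Proposition 1(3), step (a) is correct, and the first coordinate of $\operatorname{Proj}_C(y)$ remains in $I$ during step (b). The first terminal interval reached belongs to $\mathcal F$. By Proposition 1(1), step (c) then returns $\operatorname{Proj}_C(y)$.

A nonterminal interval $[a,b]$ visited at depth $j\ge1$ meets $Z$, so it lies in $[1,3/2]$. Both of its endpoints have thus been tested, and $G_y(a)<0\le G_y(b)$. Consequently,
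$$\text{every such interval contains a point of } Z \text{ and a zero of } G_y. \tag{5}$$

*Item 1.* Let $y$ be rational of size $\ell$, with $G_y(1)<0$, and let $s\in[1,2]$ be a zero of $G_y$. We claim that
$$\operatorname{dist}(s,Z)\ge2^{-18\ell-81}. \tag{6}$$
By Proposition 2(1), $s-1\ge2^{-2\ell-9}$. Fix $k$ and put $\nu=4k+2$. If $\nu\ge2^{2\ell+9}$, then $\alpha_k-1\le1/(3\nu)$ gives $s-\alpha_k\ge2^{-2\ell-10}$. Otherwise, Proposition 2(2) gives $|s-\alpha_k|\ge2^{-18\ell-81}$. This proves (6).

By (5) and (6), the algorithm stops at depth at most $18\ell+82$, whatever $M$ does.

It remains to test in polynomial time whether an interval $[a,b]$ of depth $j$ is terminal. If $a=1$, it is not. If $a>1$, then $\alpha_k\in[a,b]$ is equivalent to
$$a^3-1\le\frac1{4k+2}\le b^3-1 .$$
Since $a^3-1\ge2^{-j}$, the solutions form a possibly empty range of integers in $[0,2^j]$, which binary search finds. If there is exactly one solution, simulate $M$ on it for $j$ steps. All numbers in the algorithm are rational and of size polynomial in $\ell$, so item 1 follows in both models.

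*Item 3.* Suppose that $M$ always halts and that the algorithm runs forever on some $y\in\mathbb R^3$. By (5), the intervals shrink to a zero of $G_y$ in $Z$. Since $G_y(1)<0$, this zero is some $\alpha_k$. But all sufficiently deep dyadic intervals containing $\alpha_k$ are terminal, a contradiction.

For linear minimization, put $H_x(a)=x_1+a^3(x_2)_+$, where $x_1,x_2$ are the first two coordinates of $x$. For $a\in A$ and $(s,t,z)\in C$, the bounds $\tau_a(s)\le t\le4$ give
$$\langle(s,t,z)\mid x\rangle\ge\min_{c\in K(a)}\langle c\mid x\rangle+H_x(a)(s-a).$$
So some minimizer has $s\le a$ if $H_x(a)\ge0$, and some minimizer has $s\ge a$ if $H_x(a)\le0$. More precisely, a minimizer on the other side can be replaced by one in $K(a)$. Steps (a)–(c) therefore remain correct with $H_x$ in place of $G_y$ and linear minimization in place of projection. The termination argument used only continuity of $G_y$, so it applies again. ∎

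**Corollary 1** (Linear minimization can be uncomputable). *There is a convex body $C\subset\mathbb R^3$ such that rational points have rational projections computable in polynomial time, but no Turing machine returns a $1$-close LMO of every $x\in\mathbb Q^3$.*

*Proof.* On input $k$, let $M$ run the $k$th Turing machine on $x_k$. If that machine returns a point $u\in\mathbb Q^3$, let $M(k)=-1$ when $u_3\ge0$ and $M(k)=1$ otherwise. Let $C$ be given by Theorem 3. On input $x_k$, the $k$th machine either returns no point or returns a point at distance at least $1$ from $\operatorname{LMO}_C(x_k)$. ∎

On this same body, (1) produces a feasible point with objective error at most $\varepsilon$ in time polynomial in $\log(1/\varepsilon)$ and the size of $x$.

**Corollary 2** (Linear minimization can be arbitrarily slow at unit cost). *For every computable $T\colon\mathbb N\to\mathbb N$, there is a convex body $C\subset\mathbb R^3$ with the following properties. Constant-free real programs perform projection and exact linear minimization on all real inputs, and projection takes polynomially many steps on rational inputs. However, any algorithm that returns a $1$-close LMO of every rational input takes, on infinitely many inputs of respective sizes $\ell$,*

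1. *more than $T(\ell)$ steps, if it is a Turing machine or a constant-free real program;*
2. *more than $2^{\ell/5}$ steps, if it is a real program with arbitrary real constants.*

*Proof.* We apply Theorem 3 to a machine $M$ that always halts. Set $M(0)=1$, and define $M$ separately on each block $J_j=\{2^j,\dots,2^{j+1}-1\}$.

Assign the Turing machines and constant-free programs effectively to the odd indices $j$, each infinitely often. For $k\in J_j$, simulate the assigned algorithm on $x_k$ for $T(\ell)$ steps, where $\ell$ is the size of $x_k$. Put $M(k)=-1$ if it returns a point with nonnegative third coordinate, and $M(k)=1$ otherwise. No point returned within this time is a $1$-close LMO. This proves item 1.

A program with $r$ real constants is a constant-free program $\Pi$ with an additional input $\theta\in\mathbb R^r$, and we may take $r\ge1$. Assign the pairs $(\Pi,r)$ effectively to the even indices $j$, each infinitely often. Let $E_\theta$ be the set of $k\in J_j$ for which $\Pi$, on input $(\theta,x_k)$, returns a point with positive third coordinate within $2^{j/2}$ steps.

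Whether a given subset of $J_j$ equals some $E_\theta$ is a first-order statement over the reals with rational coefficients, so it is decidable [14]. Let $M$ equal $1$ on the first subset that is not of this form, and $-1$ on the rest of $J_j$. If there is no such subset, let $M=1$ on $J_j$.

By [7, Theorem 2.3], a class of sets with $r$ real parameters, whose membership test uses $t$ arithmetic operations and comparisons, has VC dimension $\mathcal O(rt)$. For fixed $(\Pi,r)$, the sets $E_\theta$ thus have VC dimension $\mathcal O(2^{j/2})$. This is less than $|J_j|=2^j$ for large $j$, so a missing subset exists. For such $j$, no choice of $\theta$ yields a $1$-close LMO of every $x_k$, $k\in J_j$, within $2^{j/2}$ steps. These inputs have size $2j+\mathcal O(1)$, which proves item 2. ∎

**Remark 1.** Corollaries 1 and 2 cannot be merged. Suppose a constant-free program projects every real point onto $C$, and let $x$ be rational. Then
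$$v\in\operatorname{LMO}_C(x)\iff\operatorname{Proj}_C(v-x)=v,$$
since both conditions say that $-x$ is normal to $C$ at $v$. The points $v$ for which the program confirms this equation within $j$ steps form a semialgebraic set with a computable description. That set is nonempty for some $j$. By [14], a Turing machine can find such a $j$, and then a $\delta$-close LMO for any rational $\delta>0$.

An exact answer may nevertheless be out of reach of arithmetic, already in the plane.

**Corollary 3** (Finite projection does not imply finite linear minimization). *There is a convex body $D\subset\mathbb R^2$ whose projection is computed on every real input by a constant-free real program, in polynomially many steps on rational inputs. No real program, even with arbitrary real constants and square roots, returns an element of $\operatorname{LMO}_D(x)$ for every $x\in\mathbb Q^2$.*

*Proof.* Apply the construction of Theorem 3 to a machine that never halts. All labels are $0$, so $C=D\times[-1,1]$ for a planar convex body $D$. No interval of $\mathcal F$ contains any $\alpha_k$, and hence $\alpha_k\in A$.

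In the pass of step (b) at depth $j$, also test whether $G_y(\alpha_j)=0$. By (4), this holds if and only if one of the two numbers
$$\rho=y_1,\qquad \rho=\frac{y_1+q_jy_2}{1+q_j^2/4}$$
satisfies $\rho^3=q_j$ and $G_y(\rho)=0$. In that case return $\operatorname{Proj}_{K(\rho)}(y)$, which is correct by Proposition 1(3). By (5), an infinite run would force $G_y(\alpha_k)=0$ for some $k$, and this is now detected. The modified program therefore always halts, and the first two coordinates of its output give the projection onto $D$.

Let $(s,t)\in D$ with $s\ne\alpha_k$. Since no interval of $\mathcal F$ contains $\alpha_k$, some $a\in A$ lies strictly between $s$ and $\alpha_k$. By (3), $t\ge\tau_a(s)>\tau_{\alpha_k}(s)$. It follows that
$$\operatorname{LMO}_D(-q_k,1)=\{(\alpha_k,\varphi(\alpha_k))\}.$$

Suppose a program returns all of these points, and let $F\subset\mathbb R$ be the field generated by its constants. Each $\alpha_k$ lies in a tower of quadratic extensions of $F$, so $X^3-q_k$ is reducible over $F$. Its only real root $\alpha_k$ therefore lies in $F$. The algebraic numbers in the finitely generated field $F$ form a number field. Every odd prime $2k+1$ divides the denominator of $q_k=\alpha_k^3$ exactly once, so it ramifies in that number field. This is impossible, since only finitely many primes ramify. ∎

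In contrast, Corollary 1 has no planar analogue.

**Proposition 4** (Dimension three is necessary). *Let $D\subset\mathbb R^2$ be nonempty, compact, and convex, and let $\mu\ge\mu_D$ be a positive integer. For $x\in\mathbb Q^2$ and rational $\delta\in(0,1]$, a $\delta$-close LMO of $x$ can be obtained from $\mathcal O(1+\log(\mu/\delta))$ projections of rational points. If rational points have rational projections computable in polynomial time, the procedure takes polynomial time.*

*Proof.* If $x=0$, any projection suffices. Otherwise, scale $x$ so that its largest entry in absolute value is $1$, and use the orthogonal basis consisting of a quarter-turn of $x$ and $x$ itself. This rational change of coordinates divides all distances by $\|x\|\in[1,\sqrt2]$. We may thus assume that $x=(0,1)$ and $D\subset[-\mu,\mu]^2$. It suffices to find both coordinates of a minimizer to within $\delta/4$.

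The second coordinate is the optimal value, which (1) approximates with one projection. For the first, let $p=\operatorname{Proj}_D(\xi,-2\mu)$. For every minimizer $v$, the variational inequality for the projection gives
$$(\xi-p_1)(v_1-p_1)\le(2\mu+p_2)(v_2-p_2)\le0 .$$
If $p_1=\xi$, then $p_2=v_2$, so $p$ is a minimizer. If $p_1<\xi$, every minimizer has $v_1<\xi$. If $p_1>\xi$, every minimizer has $v_1>\xi$. Bisection on $\xi\in[-\mu,\mu]$ completes the proof. ∎

We now turn to polytopes whose projection cost is bounded over all real inputs, as in [15]. A *straight-line program* $S$ of length $m$ computes an integer from the constant $1$ by $m$ additions, subtractions, and multiplications. The problem PosSLP asks whether this integer is positive. Polynomial time with a PosSLP oracle decides exactly the same languages as polynomial-time constant-free real programs [1].

**Theorem 5** (Strongly polynomial projection does not suffice). *To each straight-line program $S$ of length $m\ge1$ one can associate a rational polytope $C_S\subset B$ with $\mathcal O(m)$ facets, such that the following hold.*

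1. *One constant-free real program computes $\operatorname{Proj}_{C_S}(y)$ from $S$ and any $y\in\mathbb R^3$, using $\mathcal O(m)$ arithmetic operations and sign tests, apart from reading $S$. If $y$ is rational of size $\ell$, all numbers computed have size $\mathcal O(\ell^2)$. The algorithm is thus strongly polynomial in the sense of [9].*
2. *The set $\operatorname{LMO}_{C_S}(-2,1,0)$ is a single vertex, of size $\Omega(2^m)$. Its third coordinate is $1$ if $S$ computes a positive integer, and $-1$ otherwise.*

*In particular, given $S$, exact linear minimization takes $\Omega(2^m)$ steps on a Turing machine, and finding a $1$-close LMO is PosSLP-hard.*

*Proof.* Let $\alpha=2^{1/3}$ and consider Newton's iteration
$$b_0=\tfrac43,\qquad a_j=2/b_j^2,\qquad b_{j+1}=(2b_j+a_j)/3 .$$
We have $0<b_0-\alpha<1/8$ and, inductively,
$$0<b_{j+1}-\alpha=\frac{2b_j+\alpha}{3b_j^2}(b_j-\alpha)^2\le(b_j-\alpha)^2,$$
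$$0<\alpha-a_j=\frac{\alpha(b_j+\alpha)}{b_j^2}(b_j-\alpha)\le2(b_j-\alpha).$$
Hence $b_j-a_j\le3\cdot8^{-2^j}\le2^{-2^j}$. With $a_{-1}=1$ and $b_{-1}=2$, the points
$$a_{-1}<a_0<\dots<a_m<b_m<\dots<b_0<b_{-1}$$
divide $[1,2]$ into $2m+3$ intervals. Give $[a_m,b_m]$ the label $\sigma=1$ if $S$ computes a positive integer, and $\sigma=-1$ otherwise. Label the other intervals $0$, and define $C_S$ by (2). The description $C'$ in the proof of Proposition 1 has $\mathcal O(m)$ rational inequalities.

To project $y$, perform the following round for $j=0,\dots,m$. Compute $a_j$ and $b_j$. If $G_y(a_j)\ge0$, project onto $K([a_{j-1},a_j],0)$ and stop. If $G_y(b_j)\le0$, project onto $K([b_j,b_{j-1}],0)$ and stop. If all rounds are passed, evaluate $S$ and project onto $K([a_m,b_m],\sigma)$. This takes $\mathcal O(m)$ operations and is correct by Proposition 1.

Let $y$ be rational of size $\ell$. If round $j$ is passed, then $[a_j,b_j]$ contains both $\alpha$ and a zero of $G_y$. Proposition 2(2), with $q=2$, gives
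$$2^j\le4\ell+18. \tag{7}$$
The Newton map has degree three, so $a_j$ and $b_j$ have size $\mathcal O(3^j)$. By (7), this is $\mathcal O(\ell^2)$ in every round that is reached. The integers computed by $S$ have size $\mathcal O(2^m)$, and they are evaluated only when (7) holds with $j=m$. Every other number arises from these and $y$ by a bounded number of operations. This proves item 1.

By Proposition 1(2), the unique minimizer has third coordinate $\sigma$ and a rational first coordinate $w\in(a_m,b_m)$. The point $y=(w,4,0)$ satisfies $G_y(w)=0$, and $|w-\alpha|\le2^{-2^m}$. By Proposition 2(2), its size $\ell$ satisfies $2^m\le4\ell+18$. This proves item 2. ∎

The PosSLP lower bound is the strongest possible under a polynomial operation count. The proof combines (1) with the standard use of repeated squaring in place of an infinitely large parameter.

**Proposition 6.** *Let $\pi$ be a polynomial. For each binary string $S$, let $C_S\subset\mathbb R^{n(S)}$ be nonempty, compact, and convex, with $\mu_{C_S}\le2^{\pi(|S|)}$. Suppose that one constant-free real program computes $\operatorname{Proj}_{C_S}(y)$ from $S$ and any real $y$ within $\pi(|S|)$ steps. Then a Turing machine with a PosSLP oracle computes a $\delta$-close LMO from $S$, rational $x$, and rational $\delta>0$ in polynomial time.*

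*Consequently, every such family admits a polynomial-time $\delta$-close LMO without an oracle if and only if PosSLP is solvable in polynomial time.*

*Proof.* Fix $S$ and $x$, and write $n=n(S)$. Consider the computation that builds $-\lambda x$ from $0$, $1$, and $\lambda$, and then projects it. Let $r$ be a polynomial bound on its number of steps, enlarged so that $\Lambda=2^{2^r}$ satisfies $4\Lambda^{-2}<\delta/(2n)$.

Along any computation path, represent each value as $f(\lambda)/g(\lambda)$ with integer polynomials, using the usual rules for fractions. If the coefficient $\ell_1$-norms are at most $\beta$ before an operation, they are at most $2\beta^2$ after it. Hence they never exceed $\Lambda$. A nonzero integer polynomial $g$ of degree $d$ and norm at most $\Lambda$ satisfies
$$|g(\lambda)|\ge\lambda^d/2\qquad\text{for }\lambda\ge2\Lambda.$$
By induction on the steps, all $\lambda\ge2\Lambda$ therefore follow the same path.

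On this range, each coordinate of $\operatorname{Proj}_{C_S}(-\lambda x)$ is a fixed bounded fraction $f/g$, so $\deg f\le d=\deg g$. Writing $f_d$ and $g_d$ for the coefficients of $\lambda^d$, we obtain
$$\left|\frac{f(\lambda)}{g(\lambda)}-\frac{f_d}{g_d}\right|=\frac{|g_df(\lambda)-f_dg(\lambda)|}{|g_d\,g(\lambda)|}\le\frac{4\Lambda^2}{\lambda}.$$
The projections thus converge to a point $v$, which belongs to $\operatorname{LMO}_{C_S}(x)$ by (1). For $\lambda=\Lambda^4$, each coordinate differs from that of $v$ by less than $\delta/(2n)$.

This value of $\lambda$ is obtained from $2$ by $r+2$ squarings. As in [1], simulate the computation by storing numerators and denominators as straight-line programs and deciding signs with the oracle. Binary search with the oracle then gives each output coordinate to within $\delta/(2n)$, which yields a $\delta$-close LMO. The final assertion follows from this and Theorem 5. ∎

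## 3 Conclusion

**Remark 2.** The sets above are built for the purpose, and they do not suggest that linear minimization is costly on the sets used in applications. They show that the efficiency guarantee supplied by (1) cannot be extended from objective error to exact minimizers, or even to points near them, on the strength of a polynomial-time exact projection alone.

The worst-case difficulty of finding a close LMO depends on what is assumed about the projection algorithm. With polynomial time on rational inputs, the task can be uncomputable. If a constant-free program also projects every real input, the task is computable but can exceed any computable time bound. Under a polynomial operation count valid for all real inputs, as in Proposition 6, it is equivalent to PosSLP.

Our bodies have edges and vertices, and it is their polyhedral pieces that keep the projections rational.

**Question.** *Does Corollary 1 hold for a convex body with continuously differentiable boundary?*

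## References

[1] E. Allender, P. Bürgisser, J. Kjeldgaard-Pedersen, and P. B. Miltersen, On the complexity of numerical analysis, *SIAM J. Comput.*, vol. 38 (5), pp. 1987–2006, 2009.

[2] C. Bajaj, The algebraic degree of geometric optimization problems, *Discrete Comput. Geom.*, vol. 3, pp. 177–191, 1988.

[3] A. Bastounis, A. C. Hansen, and V. Vlačić, The extended Smale's 9th problem, arXiv:2110.15734, 2021.

[4] L. Blum, M. Shub, and S. Smale, On a theory of computation and complexity over the real numbers, *Bull. Amer. Math. Soc.*, vol. 21 (1), pp. 1–46, 1989.

[5] C. W. Combettes and S. Pokutta, Complexity of linear minimization and projection on some sets, *Oper. Res. Lett.*, vol. 49 (4), pp. 565–571, 2021.

[6] K. Etessami and M. Yannakakis, On the complexity of Nash equilibria and other fixed points, *SIAM J. Comput.*, vol. 39 (6), pp. 2531–2597, 2010.

[7] P. W. Goldberg and M. R. Jerrum, Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers, *Mach. Learn.*, vol. 18, pp. 131–148, 1995.

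[8] A. González-Sanz and M. Nutz, Quantitative convergence of quadratically regularized linear programs, arXiv:2408.04088, 2024.

[9] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, Berlin, 1988.

[10] T. Hu, Robustness of the Frank–Wolfe method under inexact oracles and the cost of linear minimization, arXiv:2601.11548, 2026.

[11] K.-I. Ko, *Complexity Theory of Real Functions*, Birkhäuser, Boston, 1991.

[12] Y. Lee, H. Boche, and G. Kutyniok, Computability of optimizers, arXiv:2301.06148, 2023.

[13] O. L. Mangasarian and R. R. Meyer, Nonlinear perturbation of linear programs, *SIAM J. Control Optim.*, vol. 17 (6), pp. 745–752, 1979.

[14] A. Tarski, *A Decision Method for Elementary Algebra and Geometry*, 2nd ed., University of California Press, Berkeley, 1951.

[15] Z. Woodstock, High-precision linear minimization is no slower than projection, arXiv:2501.18454, 2025.
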